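# Superpolynomial Convergence of Dynamic Smoothing on Manifolds with Predetermined Step Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the dynamic smoothing gradient method (DSGM) of Beck and Rosset for nonsmooth composite problems on compact manifolds, whose known rate is $O(k^{-1/3})$. We show that the same iteration is typically faster than every power of $k$ if its smoothing parameters and step lengths are suitably fixed in advance. One explicit schedule, independent of the problem and its dimension, converges from every initial point at the rate $\exp(-k^{1/2-o(1)})$ on almost every linear perturbation of every semialgebraic problem. A random schedule that depends only on the dimension removes semialgebraicity, with a stretched exponential rate. A second random schedule attains the rate $k^{-1/2}$, up to logarithmic factors, on every problem, without perturbation. None of the schedules uses function values, line searches, momentum or multipliers.

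## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathcal M}\{F(x):=f(x)+g(Ax)\}, \tag{1.1}$$

in which $\mathcal M\subseteq\mathbb R^n$ is a compact embedded submanifold, $f$ is smooth, and $g$ is convex and Lipschitz with a computable proximal mapping. Sparse principal component analysis and robust subspace recovery are two examples.

The DSGM method of Beck and Rosset [3] replaces $g$ at iteration $k$ by its Moreau envelope with parameter $\mu_k$ and takes one Riemannian gradient step. They proved a rate of $O(k^{-1/3})$, as Böhm and Wright [4] had done in Euclidean space. A polynomial rate may seem unavoidable. Smoothing causes a bias of order $\mu_k$, while the usual steps have length $O(\mu_k)$, so $\sum\mu_k$ must diverge if the method is to reach distant solutions.

Recent work on variable smoothing proves convergence of the whole sequence [18, 20] and local rates for power-law schedules [20] under Kurdyka–Łojasiewicz assumptions. Other improvements change the method. ManPG [5] needs $O(\varepsilon^{-2})$ iterations, each of which solves a subproblem. The ADMM of Si, Deng and Huang [17] has the same bound when $A=I$ and $(\mathcal M,g)$ satisfies a compatibility condition. Davis and Jiang [8] obtain local, nearly linear convergence on generic semialgebraic problems by combining subgradients and using a line search.

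We keep the DSGM iteration and prescribe the *lengths* of its steps. Let $\varepsilon_k$ be the best stationarity residual up to iteration $k$, defined in Section 4.1. A *tilt* of (1.1) is the problem obtained by subtracting $\langle w,x\rangle$ from $f$. The following bounds hold from every initial point, for all large $k$.

1. For every nondecreasing $\omega(k)\to\infty$, a single deterministic schedule gives $\varepsilon_k\le\exp(-\sqrt k/\omega(k))$ on almost every tilt of every semialgebraic problem, in every dimension (Theorem 4.2).
2. A random schedule depending only on $n$ almost surely gives $\varepsilon_k\le\exp(-k^{\alpha(n)})$, with $\alpha(n)>0$, on almost every tilt of every problem covered by [3] (Theorem 4.3).
3. Another such schedule almost surely gives $\varepsilon_k\le k^{-1/2}(\log k)^{\kappa(n)}$ on every problem covered by [3] (Theorem 4.4).

In the first two cases the iterates converge to one stationary point, and the bound also holds for the distance from the output to that point. To our knowledge, these are the first global superpolynomial rates for a smoothing method with a problem-independent schedule.

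Several ingredients have a history. Alternating short steps toward the floor of a ravine with long steps along it goes back to Gelfand and Tsetlin [11]. It was analyzed for sums of non-interacting smooth functions, with a recursive schedule, by Kelner et al. [15], and for quartic growth, with Polyak steps, by Davis, Drusvyatskiy and Jiang [7]. Geometrically decreasing step lengths were analyzed by Goffin [12]. Our potential function is that of Davis and Drusvyatskiy [6], used on manifolds in [16]. The genericity argument follows the approach of Drusvyatskiy, Ioffe and Lewis [9]. For smooth convex problems in unrestricted dimension, predetermined and random stepsizes are known to give polynomial speedups [1, 14, 21].

Our results are asymptotic statements about each fixed problem. They are not dimension-free complexity bounds, and we do not claim that the exponents are optimal.

Section 3 establishes the properties of almost every tilt. Section 4 reduces convergence to a property of short strings of steps and then constructs such strings.

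## 2 Preliminaries and Notations

All norms of vectors are Euclidean. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem and the paths set, but not on the smoothing parameter, the step lengths or the iteration. "Definable" refers to a fixed o-minimal expansion of the real field [19]. The semialgebraic sets are the basic example.

### 2.1 Optimization

Let $g$ be convex and $L_g$-Lipschitz. For $\mu>0$, its Moreau envelope $M_g^\mu(z)=\min_u\{g(u)+\|z-u\|^2/(2\mu)\}$ is convex, $L_g$-Lipschitz and $\frac1\mu$-smooth. With $y=\operatorname{prox}_{\mu g}(z)$ we have [2]

$$g-\tfrac12L_g^2\mu\le M_g^\mu\le g,\qquad \nabla M_g^\mu(z)=\frac{z-y}{\mu}\in\partial g(y). \tag{2.1}$$

We set $M_g^0=g$.

### 2.2 Manifolds

Let $T_x\mathcal M$ and $N_x\mathcal M$ be the tangent and normal spaces of a compact smooth embedded submanifold. The projection onto $T_x\mathcal M$ is Lipschitz in $x$, and for some constant $C_{\mathcal M}$,

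$$|\langle \nu,z-x\rangle|\le C_{\mathcal M}\|\nu\|\|z-x\|^2\qquad(x,z\in\mathcal M,\ \nu\in N_x\mathcal M). \tag{2.2}$$

A *smooth paths set* [3] assigns to each $x\in\mathcal M$ and unit $v\in T_x\mathcal M$ an $M_\gamma$-Lipschitz path $\gamma_{x,v}:[0,\infty)\to\mathcal M$ with $\gamma_{x,v}(0)=x$ and $\|\gamma'_{x,v}(\ell)-v\|\le L_\gamma\ell$. Integration gives

$$\|\gamma_{x,v}(\ell)-x-\ell v\|\le \tfrac12L_\gamma\ell^2. \tag{2.3}$$

In particular, $\|\gamma_{x,v}(\ell)-x\|\le2\ell$ for small $\ell$.

## 3 The Model and Its Generic Properties

We work under the hypotheses of [3].

**Assumption 1.**

- $\mathcal M\subseteq\mathbb R^n$ is a compact smooth embedded submanifold with a smooth paths set $\gamma$.
- $f:\mathbb R^n\to\mathbb R$ has an $L_f$-Lipschitz gradient, where $L_f>0$.
- $g:\mathbb R^d\to\mathbb R$ is convex and $L_g$-Lipschitz, and $A\in\mathbb R^{d\times n}$.

### 3.1 Stationarity and the Proximal Gap

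For $\mu\ge0$ and $x\in\mathcal M$, put

$$F^{(\mu)}(x)=f(x)+M_g^\mu(Ax),\qquad \partial_\mu(x)=\nabla f(x)+A^T\partial M_g^\mu(Ax)+N_x\mathcal M .$$

The set of *stationary points* is $\mathcal S=\{x\in\mathcal M:0\in\partial_0(x)\}$. Every local minimizer is stationary [3, Theorem 3.1].

For $\mu>0$, let $G_\mu(x)\in\partial_\mu(x)$ be the Riemannian gradient of $F^{(\mu)}$. It is the tangent projection of every element of $\partial_\mu(x)$. Define

$$U=\max_{\operatorname{conv}\mathcal M}\|\nabla f\|+\|A\|L_g,\qquad \rho=\tfrac12L_f+C_{\mathcal M}(3U+1).$$

On $\mathcal M$, the function $F^{(\mu)}$ is $U$-Lipschitz and $\|G_\mu\|\le U$. Moreover, $G_\mu$ is $(C/\mu)$-Lipschitz for $\mu\le1$.

**Lemma 3.1.** If $x,z\in\mathcal M$, $p\in\partial_\mu(x)$ and $\|p\|\le2U+1$, then

$$F^{(\mu)}(z)\ge F^{(\mu)}(x)+\langle p,z-x\rangle-\rho\|z-x\|^2. \tag{3.1}$$

*Proof.* Write $p=p_0+\nu$, with $p_0\in\nabla f(x)+A^T\partial M_g^\mu(Ax)$ and $\nu\in N_x\mathcal M$. Smoothness and convexity give the inequality for $p_0$ with the constant $L_f/2$. Since $\|\nu\|\le3U+1$, the claim follows from (2.2). □

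Call $\lambda>0$ *admissible* if $4\lambda\rho\le1$. This parameter appears only in the analysis. Given an admissible $\lambda$, let $\Omega=\{y:\operatorname{dist}(y,\mathcal M)<\lambda\}$ and define

$$E_\mu(y)=\min_{z\in\mathcal M}\{2\lambda F^{(\mu)}(z)+\|z-y\|^2\},\qquad \Gamma_\mu(x)=F^{(\mu)}(x)-\frac{E_\mu(x)}{2\lambda}.$$

The *proximal gap* $\Gamma_\mu$ is nonnegative on $\mathcal M$.

**Lemma 3.2.**

(a) For $y\in\Omega$, the minimum defining $E_\mu(y)$ is attained at a unique point $P_\mu(y)$. The vector $(y-P_\mu(y))/\lambda$ lies in $\partial_\mu(P_\mu(y))$ and has norm at most $2U+1$. The map $P_\mu$ is $2$-Lipschitz, and $\nabla E_\mu(y)=2(y-P_\mu(y))$.

(b) A point $x\in\mathcal M$ is stationary if and only if $P_0(x)=x$.

(c) For $x\in\mathcal M$ and $\mu>0$,
$$\frac{\|x-P_0(x)\|^2}{4\lambda}-\frac{L_g^2\mu}2\le\Gamma_\mu(x)\le\lambda\|G_\mu(x)\|^2.$$

(d) For $x\in\mathcal M$ and $\bar x\in\mathcal S$, we have $|E_\mu(x)-2\lambda F(\bar x)|\le\|x-\bar x\|^2+\lambda L_g^2\mu$.

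*Proof.* Let $x$ be a minimizer and $p=(y-x)/\lambda$. Optimality gives $p\in\partial_\mu(x)$. Comparison with a point of $\mathcal M$ nearest to $y$ gives $\|x-y\|\le\operatorname{dist}(y,\mathcal M)+2\lambda U$, so $\|p\|\le2U+1$. For any $x,p$ with these two properties and $y=x+\lambda p$, inequality (3.1) yields

$$2\lambda F^{(\mu)}(z)+\|z-y\|^2\ge2\lambda F^{(\mu)}(x)+\|x-y\|^2+\tfrac12\|z-x\|^2\quad(z\in\mathcal M). \tag{3.2}$$

This proves uniqueness and (b). Adding two instances of (3.2) gives the Lipschitz bound, and Danskin's theorem gives the gradient.

By (3.2), $\Gamma_0(x)\ge\|x-P_0(x)\|^2/(4\lambda)$, and by (2.1), $|\Gamma_\mu-\Gamma_0|\le L_g^2\mu/2$. By (3.1), $\Gamma_\mu(x)\le\max_{s\ge0}\{\|G_\mu(x)\|s-s^2/(4\lambda)\}$. This proves (c).

By (2.1), it suffices to prove (d) for $\mu=0$. The choice $z=\bar x$ gives the upper bound. The lower bound follows from (3.1) at $\bar x$ with $p=0$, together with $\frac12\|z-\bar x\|^2\le\|z-x\|^2+\|x-\bar x\|^2$. □

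### 3.2 Nondegenerate and Regular Problems

**Definition 3.1.** Problem (1.1) is *nondegenerate* if $\mathcal S$ is finite and, for some admissible $\lambda$,

$$\operatorname{dist}(x,\mathcal S)\le C\|x-P_0(x)\|\qquad(x\in\mathcal M).$$

It is *regular* if, in addition, for the same $\lambda$ each $\bar x\in\mathcal S$ has a neighborhood in $\mathbb R^n$ on which

- $P_0$ is of class $C^2$ and has constant rank;
- $(P_\mu-P_0)/\mu$ is bounded and Lipschitz, uniformly over small $\mu>0$.

For a nondegenerate problem we always use this $\lambda$. Lemma 3.2(c) then gives

$$c\operatorname{dist}(x,\mathcal S)^2-C\mu\le\Gamma_\mu(x)\le\lambda\|G_\mu(x)\|^2. \tag{3.3}$$

**Theorem 3.1.** For Lebesgue almost every $w\in\mathbb R^n$, the tilt of (1.1) by $w$ is nondegenerate. If $\mathcal M,f,g$ are definable, then almost every tilt is regular.

*Proof.* It suffices to treat $\|w\|<1$, since that case can then be applied to every rational tilt. Choose $\lambda$ admissible for all these problems. The proximal map of the tilted problem is $y\mapsto P_\mu(y+\lambda w)$. The map $\Psi(y)=(y-P_0(y))/\lambda$ is Lipschitz on $\Omega$, and for $x\in\mathcal M$,

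$$x-P_0(x+\lambda w)=\lambda\big(\Psi(x+\lambda w)-w\big). \tag{3.4}$$

A Lipschitz map between subsets of $\mathbb R^n$ is differentiable almost everywhere and sends null sets to null sets. By the area formula, it also sends the set where its derivative is singular to a null set [10]. Hence, for almost every $w$, the derivative of $\Psi$ exists and is invertible at every point of $\Psi^{-1}(w)$.

For such $w$, the norm of (3.4) is at least $c\|x-\bar x\|$ near each stationary point $\bar x$ of the tilted problem. The stationary points are therefore isolated, and compactness gives nondegeneracy.

Now let the data be definable. Outside a nowhere dense definable set, $P_0$ is locally $C^2$ and of constant rank. The function $H(y,\mu)=(E_0(y)-E_\mu(y))/\mu$ is definable and bounded, and $\nabla_yH=2(P_\mu-P_0)/\mu$. By Lemma A.1, both additional properties in Definition 3.1 hold near every point of $\Omega$ outside a null set $Z$. It remains to discard the null set $\Psi(Z)$ of tilts. □

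## 4 Dynamic Smoothing with Predetermined Step Lengths

### 4.1 The Method

**DSGM with a predetermined schedule**

**Input:** a sequence $(\mu_k,\ell_k)_{k\ge0}$ of positive smoothing parameters and step lengths.

**Initialization:** any $x_0\in\mathcal M$.

**General step:** compute $G_k=G_{\mu_k}(x_k)$.

- If $G_k\ne0$, set $v_k=G_k/\|G_k\|$ and $x_{k+1}=\gamma_{x_k,-v_k}(\ell_k)$.
- If $G_k=0$, set $v_k=0$ and $x_{k+1}=x_k$.

**Output:** an iterate $X_k$ attaining $\varepsilon_k:=\min_{j\le k}\max\{\|G_j\|,\sqrt{\mu_j}\}$.

This is the step of [3] with stepsize $\ell_k/\|G_k\|$. By (2.1), there are $y$ and $\xi\in\partial g(y)$ such that

$$\|\mathcal P_{T_{X_k}\mathcal M}(\nabla f(X_k)+A^T\xi)\|\le\varepsilon_k,\qquad\|y-AX_k\|\le L_g\varepsilon_k^2,$$

where $\mathcal P$ denotes orthogonal projection. Thus $\varepsilon_k$ controls both parts of the optimality measure of [3]. Lemma 3.2(c) also gives $\|X_k-P_0(X_k)\|\le C\varepsilon_k$.

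Our schedules consist of *epochs* indexed by an integer $m$. Epoch $m$ has an integer parameter $\Theta=\Theta_m$, and it uses the scales and smoothing parameter

$$R_i=2^{-i}\Theta^{-5}\quad(0\le i\le m),\qquad\mu=R_m^2. \tag{4.1}$$

We always take $\Theta_m$ nondecreasing and unbounded, with $\Theta_{2m}\le C\Theta_m$. In particular, $\mu\ge2^{-4m}$ for large $m$.

A *unit of scale $R$* is a finite string of step lengths, each at most $R$, whose sum is at most $\Theta R$. A *cyclic schedule* runs the epochs $m=2,4,8,\dots$. Epoch $m$ consists of $2m+2$ *phases*, with scales

$$R_0,R_1,\dots,R_m,\ R_m,\dots,R_1,R_0,$$

and each phase consists of $\Theta^{12}$ units of its scale. The return to larger scales prevents the method from stalling as it leaves a saddle point. The units are specified in Sections 4.3 and 4.4.

### 4.2 Convergence Analysis

**Lemma 4.1.** If $\mu_k=\mu$ and $G_k\neq0$, then

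$$E_\mu(x_{k+1})\le E_\mu(x_k)-2\ell_k\frac{\Gamma_\mu(x_k)}{\|G_k\|}+C\ell_k^2. \tag{4.2}$$

*Proof.* Let $z=P_\mu(x_k)$. By (2.3) and compactness,

$$E_\mu(x_{k+1})-E_\mu(x_k)\le\|x_{k+1}-z\|^2-\|x_k-z\|^2\le-2\ell_k\langle v_k,x_k-z\rangle+C\ell_k^2.$$

Since $\rho\le1/(2\lambda)$, inequality (3.1) gives $\langle G_k,x_k-z\rangle\ge\Gamma_\mu(x_k)$. □

**Definition 4.1.** An executed unit of scale $R$ is a *hit* if $\|G_k\|\le\Theta R$ at one of its steps. It is *effective* if it is a hit or decreases $E_\mu$ by at least $R^2/\Theta$.

**Theorem 4.1.** Suppose that a cyclic schedule is applied to a nondegenerate problem and that all but finitely many units are effective. Then $x_k$ converges to some $x_*\in\mathcal S$, and $\|X_k-x_*\|\le C\varepsilon_k$ for large $k$. For large $m$, we have $\varepsilon_k\le2^{-m}$ after epoch $m$, and the iterate between its two middle phases is within $2^{-m}$ of $x_*$.

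*Proof.* We consider only sufficiently late epochs. By (3.3), all iterates of a hit of scale $R$ lie within $C\Theta R$ of one point $\bar x\in\mathcal S$. Call $2\lambda F(\bar x)$ the *label* of the hit. By Lemma 3.2(d), at both ends of the hit,

$$|E_\mu-\text{label}|\le C\Theta^2R^2. \tag{4.3}$$

A phase of scale $R_0$ without a hit would decrease $E_\mu$ by at least $\Theta^{11}R_0^2=\Theta$. Since $E_\mu$ is uniformly bounded on $\mathcal M$, every such phase contains a hit.

Between consecutive hits the potential decreases, apart from an $O(\mu)$ change at the end of an epoch. There are finitely many labels, and the error in (4.3) tends to zero. The labels are therefore eventually nonincreasing, and hence eventually constant.

We claim that every phase of a late epoch contains a hit. Suppose that both phases of scale $R_i$ do, but a phase of scale $R_{i+1}$ does not. The last hit before that phase and the first hit after it lie in the same epoch and have scales at most $R_i$. By (4.3), the potential drops by at most $C\Theta^2R_i^2$ between them. The phase itself lowers it by at least $\Theta^{11}R_i^2/4$, a contradiction. The claim follows by induction on $i$. A hit of scale $R_m$ gives $\varepsilon_k\le\Theta R_m\le2^{-m}$.

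Consecutive hits now lie in the same or adjacent phases. Their scales $R$ and parameters $\Theta$ are thus comparable, even across epochs. By (4.3) and $\mu\le R^2$, at most $C\Theta^3$ units separate them. All iterates of these units are within $C\Theta^4R\le C/\Theta$ of $\mathcal S$.

Hence $\operatorname{dist}(x_k,\mathcal S)\to0$. Since $\mathcal S$ is finite and $\ell_k\to0$, the sequence converges to some $x_*\in\mathcal S$. Between the two middle phases, the distance bound is $C\Theta^4R_m\le2^{-m}$.

Finally, $\varepsilon_k$ is positive and tends to zero, so the index of the iterate $X_k$ tends to infinity. Thus $X_k\to x_*$, and (3.3) gives $\|X_k-x_*\|\le C\varepsilon_k$. □

### 4.3 A Deterministic Schedule

For $m=2,4,8,\dots$, choose integers $N_m\to\infty$ with $N_2=3$ and $N_m\le N_{2m}\le N_m+1$. Write $N=N_m$ and set $\Theta=N^2$. The *sawtooth unit* of scale $R$ is

$$R,\ \ 2^{-1/N}R,\ \ 2^{-2/N}R,\ \dots,\ 2^{-(4mN-1)/N}R,\ \ R. \tag{4.4}$$

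Its lengths sum to at most $3NR\le\Theta R$, and their squares sum to at most $3NR^2$.

The decreasing steps bring the iterate to the floor of a ravine of $F^{(\mu)}$, and the last step moves along it. In the next lemma, $\delta$ measures the distance to this floor. Its constants do not depend on $\mu$.

**Lemma 4.2.** Let the problem be regular and let $\bar x\in\mathcal S$. There are $c_0,K>0$ such that the following holds for every small $\beta>0$ and all sufficiently small $\mu>0$. There is a nonnegative $2$-Lipschitz function $\delta$ on $\mathcal M\cap B(\bar x,2\beta)$ such that, with $D(x)=\|x-\bar x\|+\mu$:

(a) $\|G_\mu(x)\|\le K(D(x)+\delta(x)/\mu)$.

(b) If $\delta(x)\ge K\mu D(x)$, then $\Gamma_\mu(x)\ge c_0\delta(x)\|G_\mu(x)\|$. Moreover, any step from such a point that has length $\ell\le c_0\delta(x)$ and ends in the ball decreases $\delta$ by at least $c_0\ell$.

*Proof.* In this proof, constants are independent of $\beta$, we take $\mu\le\beta$, and $o(1)$ refers to $\beta\to0$.

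The matrix $J=DP_0(\bar x)$ is symmetric by Lemma 3.2(a). Let $\mathcal U$ be its range, and let $\Pi,\Pi^\perp$ be the projections onto $\mathcal U$ and $\mathcal U^\perp=\ker J$. On a ball of radius $C\beta$ in $\mathcal U$, the map

$$h(u)=P_\mu(\bar x+u)-\bar x-Ju$$

has Lipschitz constant $o(1)$, and $h(0)=O(\mu)$. Since $J$ is invertible on $\mathcal U$, the contraction principle gives a solution $u=u(x)\in\mathcal U$ of

$$Ju=\Pi(x-\bar x-h(u)).$$

This solution is $C$-Lipschitz in $x$, and $\|u(x)\|\le CD(x)$. Put $y=\bar x+u(x)$ and $\hat x=P_\mu(y)$, and define $\delta(x)=\|x-\hat x\|$. Then

$$x-\hat x=\Pi^\perp(x-\bar x)-\Pi^\perp h(u(x)). \tag{4.5}$$

Hence $\delta$ is $2$-Lipschitz and $\delta\le CD$.

The vector $\hat p=(y-\hat x)/\lambda\in\partial_\mu(\hat x)$ has norm at most $CD$, and therefore so does $G_\mu(\hat x)$. With $\theta=\min\{1,\delta/\mu\}$, the boundedness and Lipschitz continuity of $G_\mu$ give

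$$\|G_\mu(x)\|\le C(D+\theta). \tag{4.6}$$

This proves (a).

For (b), let $e=(x-\hat x)/\delta\in\mathcal U^\perp$, and let $Q(z)$ be the projection onto $\ker DP_0(z)$. By the constant rank assumption, $Q$ is $C^1$ and $\|Q-\Pi^\perp\|\le1/8$ on a fixed neighborhood of $\bar x$. Follow the equation $\dot z=Q(z)e$ from $y$ for time $b\theta$, where $b>0$ is a small constant. The endpoint $y'$ satisfies

$$P_0(y')=P_0(y),\qquad\|y'-y-b\theta e\|\le b\theta/8.$$

Put $x'=P_\mu(y')$ and $p'=(y'-x')/\lambda$. Regularity gives $\|x'-\hat x\|\le C\mu b\theta$. For small $b$ and $\mu$, this is at most $\min\{\delta,b\theta\}/8$. Consequently,

$$\|\lambda(p'-\hat p)-b\theta e\|\le b\theta/4,\qquad\|x-x'-\delta e\|\le\delta/8,$$

and so $\langle p'-\hat p,x-x'\rangle\ge b\theta\delta/(2\lambda)$.

Apply (3.1) at $x'$ with target $x$, and at $\hat x$ with target $x'$. Adding the two inequalities, we get

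$$F^{(\mu)}(x)-F^{(\mu)}(\hat x)\ge\langle p'-\hat p,x-x'\rangle+\langle\hat p,x-\hat x\rangle-2\rho\delta^2\ge\Big(\frac{b\theta}{2\lambda}-CD\Big)\delta .$$

Choose $K$ large, and then $\beta$ so small that $KD\le1$ on the ball. The hypothesis of (b) implies $\theta\ge KD$. Using $\delta\le CD$ and (4.6), we obtain a constant $c_1\in(0,1)$ with

$$F^{(\mu)}(x)-F^{(\mu)}(\hat x)-\frac{\delta^2}{2\lambda}\ge\frac{b\theta\delta}{4\lambda}\ge c_1\delta\|G_\mu(x)\|.$$

The left side is at most $\Gamma_\mu(x)$, which proves the first claim of (b).

By (3.1), the left side is also at most $\langle G_\mu(x),x-\hat x\rangle$. Thus $G_\mu(x)\ne0$, and its direction $v$ satisfies $\langle v,e\rangle\ge c_1$. For $\ell\le c_1\delta$, relations (4.5) and (2.3) bound the next value of $\delta$ by

$$\|\delta e-\ell\,\Pi^\perp v\|+o(1)\ell\le\delta-\tfrac12c_1\ell+o(1)\ell.$$

We may therefore take $c_0=c_1/4$. □

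**Lemma 4.3.** For a regular problem and large $m$, every sawtooth unit in epoch $m$ is effective, whatever its starting point.

*Proof.* Number its iterates $x_0,\dots,x_{I+1}$, where $I=4mN$, and suppose that it is not a hit. The error terms in (4.2) sum to at most $CNR^2$, so it suffices to prove

$$\sum_i\ell_i\frac{\Gamma_\mu(x_i)}{\|G_i\|}\ge cN^{4/3}R^2. \tag{4.7}$$

All terms are nonnegative. Fix $\beta$ so that Lemma 4.2 applies at every stationary point, $KD\le1$ on the corresponding balls, and distinct stationary points are more than $4\beta$ apart.

If $\operatorname{dist}(x_0,\mathcal S)\ge\beta$, then by (3.3) the first term is at least $cR\ge cN^{10}R^2$. Otherwise the unit stays in one ball $B(\bar x,2\beta)$. Write $\delta_i=\delta(x_i)$.

Suppose first that $\delta_0>N^{2/3}R$. The first $\lfloor N^{2/3}/8\rfloor$ steps have lengths in $[R/2,R]$, and each changes $\delta$ by at most $4R$. At these steps, $\delta_i\ge N^{2/3}R/2\ge\mu$. Lemma 4.2(b) then gives (4.7).

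Now suppose that $\delta_0\le N^{2/3}R$. Let $\bar D=\max_iD(x_i)$ and $s_i=2^{-i/N}R$. We prove by induction that

$$\delta_i\le N^{2/3}s_i+K\mu\bar D\qquad(0\le i\le I). \tag{4.8}$$

- If $\delta_i\ge s_i/c_0+K\mu\bar D$, then $\delta_{i+1}\le\delta_i-c_0s_i$. This suffices, because $N^{2/3}(s_i-s_{i+1})\le N^{-1/3}s_i\le c_0s_i$.
- Otherwise $\delta_{i+1}\le(1/c_0+4)s_i+K\mu\bar D$, which also suffices for large $N$.

We have $s_I\le\mu R$ and $\bar D\le\|x_I-\bar x\|+CNR$. Hence (4.8) and Lemma 4.2(a) give

$$\|G_I\|\le C(\|x_I-\bar x\|+NR).$$

Since $\|G_I\|>N^2R$, it follows that $\|G_I\|\le C\operatorname{dist}(x_I,\mathcal S)$. By (3.3) and $\mu\le R^2$, we get $\Gamma_\mu(x_I)\ge c\|G_I\|^2$. The last step has length $R$, so it contributes at least $cN^2R^2$ to (4.7). □

**Theorem 4.2.** Let $\omega$ be positive, nondecreasing and unbounded. Choose $N_m$ as above, with $N_m^{13}\le\omega(m/2)$ for large $m$, and use the cyclic schedule with sawtooth units. For every regular problem and every initial point, $x_k$ converges to a stationary point $x_*$, and

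$$\max\{\varepsilon_k,\|X_k-x_*\|\}\le\exp\big(-\sqrt k/\omega(k)\big)\quad\text{for all large }k.$$

In particular, this holds for almost every tilt of every problem satisfying Assumption 1 with definable $\mathcal M,f,g$.

*Proof.* By Lemma 4.3, Theorem 4.1 applies. Epoch $m$ has $(2m+2)N^{24}(4mN+1)\le15N^{25}m^2$ steps. If step $k$ belongs to a late epoch $m$, then $m/2\le k\le20N_m^{25}m^2$. Thus $\sqrt k/\omega(k)=o(m)$, while $\varepsilon_k\le2^{-m/2}$ and $\|X_k-x_*\|\le C\varepsilon_k$. The last assertion follows from Theorem 3.1. □

### 4.4 Random Schedules for Arbitrary Data

Without regularity there may be ravines within ravines. We therefore use a recursive unit, whose long steps are taken at random times. Its parameters are all integer powers of $m$.

Put $q_j=m^{-4(n-j+1)}$ for $0\le j\le n$, and let $T_0=1$ and $\eta_0=1/m$. For $j=1,\dots,n$, define

$$\sigma_j=\frac{\eta_{j-1}q_{j-1}}{T_{j-1}^3},\qquad W_j=\frac{m^6}{\sigma_j^2},\qquad T_j=m^2W_jT_{j-1},\qquad\eta_j=\frac{\eta_{j-1}}{mT_j}.$$

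Finally, set $\tau=\eta_n/(m^9T_n^2)$ and $\Theta=mT_n/\tau$. All estimates below are for large $m$.

**Definition 4.2** (sweep)**.** A *$0$-sweep* is the empty string. A *$j$-sweep of radius $r$* has stages $i=0,\dots,5m$. Put $r_i=2^{-i}r$. Stage $i$ consists of $W_j$ independent *trials*, each generated as follows.

1. Draw a $(j-1)$-sweep of radius $\sigma_jr_i$.
2. With probability $1/2$ keep it whole. Otherwise keep a uniformly chosen initial segment, possibly empty.
3. Append one step of length $q_{j-1}\sigma_jr_i$, called the *probe*.

The *random unit* of scale $R$ is an $n$-sweep of radius $R$. Different units are independent.

By induction, a $j$-sweep has at most $T_j$ iterates, counting both ends, and its steps from stage $i$ onward satisfy

$$\ell_k\le r_i,\qquad\sum\ell_k\le T_jr_i,\qquad\sum\ell_k^2\le q_j^2r_i^2. \tag{4.9}$$

For the last bound, note that stage $i$ contributes at most $2W_jq_{j-1}^2\sigma_j^2r_i^2=2m^{-2}q_j^2r_i^2$.

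We next describe the only property of the random choices that we need. The *directions* of an executed sweep are the vectors $v_k$ at its iterates, including the last one. Divide each stage of a $j$-sweep into *blocks* of $B_j=m^2T_{j-1}^2$ consecutive trials. Fix an $(\eta_{j-1}/m)$-net $\mathcal N_j$ of the unit sphere with at most $(3m/\eta_{j-1})^n$ points.

**Definition 4.3** (good sweep)**.** Every $0$-sweep is *good*. For $e\in\mathcal N_j$, the *$e$-score* of a trial in a $j$-sweep is

- $T_{j-1}$, if the direction $v$ of its probe satisfies $\langle v,e\rangle\ge\eta_{j-1}/2$;
- $1$, if its $(j-1)$-sweep is kept whole, is good, and has $\langle v,e\rangle<\eta_{j-1}/2$ for all its directions;
- $0$ otherwise.

The $j$-sweep is *good* if every block has total $e$-score at least $B_j/8$ for every $e\in\mathcal N_j$.

**Lemma 4.4.** From any starting point, a $j$-sweep is good with probability at least $1-8^{-m}$.

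*Proof.* We use induction on $j$. Fix $e$ and condition on everything before a given trial. Consider the run that its $(j-1)$-sweep would produce if kept whole. This run is good with probability at least $1/2$.

If the run has a direction with $\langle v,e\rangle\ge\eta_{j-1}/2$, the probe is taken there with probability at least $1/(2T_{j-1})$. If it has no such direction and is good, the score is $1$ with probability at least $1/2$. The conditional expected score is therefore at least $1/4$.

Scores lie in $[0,T_{j-1}]$. By the Azuma–Hoeffding inequality [13], a block scores less than $B_j/8$ with probability at most

$$\exp\big(-B_j/(32T_{j-1}^2)\big)=e^{-m^2/32}.$$

The numbers of blocks and net points are polynomial in $m$, so a union bound completes the proof. □

For the next two lemmas, fix an executed random unit of scale $R$ that is not a hit, and write $\varphi=F^{(\mu)}$. The unit has diameter at most $2T_nR$, and $\|G_k\|>\Theta R$ at all its steps. Since $\rho T_n/\Theta\le\tau$, inequality (3.1) shows that for each step $k$ and each iterate $z$ of the unit,

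$$\pi_k(z):=\langle v_k,x_k-z\rangle+\tau\|x_k-z\|\ge\frac{\varphi(x_k)-\varphi(z)}{\|G_k\|}. \tag{4.10}$$

By (2.3) and $\ell_k\le\Theta^{-5}$,

$$\|x_{k+1}-x_k+\ell_kv_k\|\le\tau\ell_k. \tag{4.11}$$

Consequently,

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\ell_k\pi_k(z)+4\ell_k^2+4\tau\ell_k\|x_k-z\|. \tag{4.12}$$

We call the last two terms the *errors*. The first lemma shows that a sweep which moves far makes progress toward every lower point.

**Lemma 4.5.** Consider a whole sweep of radius $r$ within the unit, possibly the unit itself. Let $a_k$ be $\varphi(x_k)$ minus the minimum of $\varphi$ over its iterates. If these iterates have diameter greater than $r$, then

$$\Sigma:=\sum_k\frac{\ell_ka_k}{\|G_k\|}\ge m^{-5}r^2,$$

where the sum is over the steps of the sweep.

*Proof.* Let $z$ be an iterate of the sweep, and let $a$ be the corresponding value of $a_k$. By (4.9), the errors over the sweep sum to at most $4m^{-8}r^2+8\tau T_n^2r^2\le5m^{-8}r^2$. Also, $\sum\ell_k/\|G_k\|\le1$.

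If $a\le m^{-8}r^2$, then (4.10) and (4.12) put all later iterates within squared distance $7m^{-8}r^2$ of $z$.

If $a>m^{-8}r^2$, follow the sweep from $z$ until the first iterate with $a_k\le a/2$, or until it ends. At the steps before that point, $a-a_k\le a_k$. Hence this part of the sweep, including its last point, is within squared distance $2\Sigma+5m^{-8}r^2$ of $z$.

Apply these observations repeatedly, starting at the first iterate. Since $a_k\le C$ and $r\ge2^{-Cm}$, there are only $O(m)$ halvings. The diameter is therefore at most $m^2(2\Sigma+7m^{-8}r^2)^{1/2}$. As it exceeds $r$, the claim follows. □

The second lemma shows that a good $j$-sweep cannot be trapped by directions that essentially span only $j$ dimensions.

**Lemma 4.6.** Consider a whole good $j$-sweep of radius $r$ within the unit. If all its directions are within $\eta_j$ of a $j$-dimensional subspace $V$, then its iterates have diameter greater than $r$.

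*Proof.* We use induction on $j$. For $j=0$ the hypothesis cannot hold, because the only direction is a unit vector.

Let $j\ge1$ and write $\eta=\eta_{j-1}$. Let $\mathcal X_i$ be the set of iterates from the start of stage $i$ to the end of the sweep. Assume that $\operatorname{diam}\mathcal X_0\le r$. We will show that

$$\operatorname{diam}\mathcal X_i\le r_i\qquad(0\le i\le5m), \tag{4.13}$$

and then that this is impossible for $i=5m$.

Suppose that (4.13) holds for some $i<5m$, and let $z$ minimize $\varphi$ over $\mathcal X_i$. From stage $i$ onward, $\pi_k(z)\ge0$, and the errors sum to at most $(4q_j^2+4\tau T_j)r_i^2\le r_i^2/32$. Hence

$$\sum_{k\text{ in stage }i}\ell_k\pi_k(z)\le r_i^2. \tag{4.14}$$

If some iterate of stage $i$ is within $r_i/8$ of $z$, then by (4.12) all later iterates are within $r_i/4$ of $z$. This gives (4.13) for $i+1$. Suppose, then, that no iterate of the stage is that close.

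Take a block of the stage with first iterate $x$, and put $u=(x-z)/\|x-z\|$. Summing (4.11) over the steps between $x$ and $z$ gives

$$\operatorname{dist}(u,V)\le8(\eta_j+\tau)T_j\le16\eta/m.$$

There is thus a unit vector $\tilde u\in V$ with $\|u-\tilde u\|\le32\eta/m$. Let $V'=V\cap\tilde u^\perp$, which has dimension $j-1$. Choose $e\in\mathcal N_j$ with $\|e-u\|\le\eta/m$.

Put $s=\sigma_jr_i$. The block stays within $2B_jT_{j-1}s$ of $x$, so throughout it,

$$\Big\|\frac{x_k-z}{\|x_k-z\|}-u\Big\|\le32B_jT_{j-1}\sigma_j\le\frac\eta m. \tag{4.15}$$

In particular, $\pi_k(z)\ge0$ implies $\langle v_k,u\rangle\ge-2\eta/m$. We now bound the contribution of each trial to (4.14) in terms of its $e$-score.

- *The trial has a whole good $(j-1)$-sweep, all of whose directions satisfy $\langle v,e\rangle<\eta/2$.* These directions have $|\langle v,u\rangle|\le\eta/2+\eta/m$. Hence
$$\operatorname{dist}(v,V')\le\eta_j+|\langle v,\tilde u\rangle|\le\eta/2+34\eta/m\le\eta.$$
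By induction, the $(j-1)$-sweep has diameter greater than $s$. By Lemma 4.5 and (4.10), it contributes at least $m^{-5}s^2$.

- *The probe satisfies $\langle v,e\rangle\ge\eta/2$.* By (4.15), at the probe we have $\pi_k(z)\ge\eta r_i/32$. The probe therefore contributes at least
$$q_{j-1}s\,\eta r_i/32=T_{j-1}^3s^2/32\ge T_{j-1}m^{-5}s^2.$$

Each trial thus contributes at least $m^{-5}s^2$ times its score. Since the sweep is good, summing over the blocks gives at least $W_jm^{-5}s^2/8=mr_i^2/8$. This contradicts (4.14), and (4.13) is proved.

Now take $i=5m$. Then $r_i\le2^{-m}\mu R$, so the gradients on $\mathcal X_i$ differ by at most $C2^{-m}R$. At the steps of this stage their norms exceed $\Theta R$. Each step direction therefore has inner product at least $1/2$ with the first one. By (4.11), the displacement over the stage is at least a quarter of its total length. The probes alone have total length $W_jq_{j-1}\sigma_jr_i\ge m^6r_i$, which contradicts (4.13). □

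**Lemma 4.7.** Under Assumption 1, for large $m$, every good random unit in epoch $m$ is effective.

*Proof.* Suppose that the unit is not a hit. Lemma 4.6 with $V=\mathbb R^n$ shows that its diameter exceeds $R$, so Lemma 4.5 applies. Using its lowest iterate as a competitor in the definition of $E_\mu(x_k)$ gives $\Gamma_\mu(x_k)\ge a_k-CT_n^2R^2$. Also, $\sum\ell_k/\|G_k\|\le T_n/\Theta$. By (4.2) and (4.9), the potential decreases by at least

$$\big(2m^{-5}-CT_n^3/\Theta-Cm^{-8}\big)R^2\ge m^{-5}R^2\ge R^2/\Theta,$$

where we used $T_n^3/\Theta\le m^{-10}$. □

**Theorem 4.3.** There is $\alpha(n)>0$ such that the cyclic schedule with random units has the following property. For every nondegenerate problem and every initial point, almost surely $x_k$ converges to a stationary point $x_*$ and

$$\max\{\varepsilon_k,\|X_k-x_*\|\}\le\exp(-k^{\alpha(n)})\quad\text{for all large }k.$$

In particular, this holds for almost every tilt of every problem satisfying Assumption 1.

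*Proof.* The number of units in epoch $m$ is polynomial in $m$. By Lemmas 4.4 and 4.7 and the Borel–Cantelli lemma, almost surely all but finitely many units are effective. Thus Theorem 4.1 applies. If step $k$ belongs to a late epoch $m$, then $\varepsilon_k\le2^{-m/2}$ and $k\le m^{\kappa}$, where $\kappa$ depends only on $n$. Take $\alpha=1/(2\kappa)$. The last assertion follows from Theorem 3.1. □

For degenerate problems we use the *flat schedule*. It runs the epochs $m=2,3,4,\dots$, and epoch $m$ consists of $4^m\Theta^{12}$ random units of scale $R_m$, with $\mu$ as in (4.1).

**Theorem 4.4.** There is $\kappa(n)$ such that, for every problem satisfying Assumption 1 and every initial point, the flat schedule almost surely gives

$$\varepsilon_k\le\frac{(\log k)^{\kappa(n)}}{\sqrt k}\quad\text{for all large }k.$$

Almost surely, every accumulation point of $(X_k)$ is stationary.

*Proof.* Since $\sum_m4^m\Theta_m^{12}8^{-m}<\infty$, almost surely all units in late epochs are effective. Such an epoch without a hit would decrease $E_\mu$ by at least $4^m\Theta^{11}R_m^2=\Theta$, which is impossible for large $m$. Hence $\varepsilon_k\le2^{-m}$ after epoch $m$.

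During epoch $m+1$ we have $4^m\le k\le4^mm^{\kappa}$, where $\kappa$ depends only on $n$. This gives the rate. The last assertion follows from $\|X_k-P_0(X_k)\|\le C\varepsilon_k$ and Lemma 3.2(a),(b). □

**Remark 4.1.** In Theorems 4.3 and 4.4, the exceptional set of schedules may depend on the problem and the initial point, and the exponents deteriorate rapidly with $n$. We do not know whether deterministic schedules can give these two results. Theorem 4.2 has neither limitation, although the iteration from which its bound holds depends on the problem.

## A A Lemma on Definable Families

We use the $C^r$ cell decomposition theorem [19]: finitely many definable sets and functions admit a compatible finite decomposition into cells on which the functions are $C^r$. Cells that are not open have measure zero.

**Lemma A.1.** Let $\Omega\subseteq\mathbb R^n$ be open and definable, and let $H:\Omega\times(0,1)\to\mathbb R$ be bounded and definable. Almost every point of $\Omega$ has a neighborhood on which $H(\cdot,\mu)$ is $C^2$, with first and second derivatives bounded uniformly over small $\mu$.

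*Proof.* Choose a cell decomposition compatible with $\Omega\times(0,1)$ such that, on each open cell in this set, $H$ is $C^3$ and every $\partial_\mu\partial_y^\alpha H$ with $|\alpha|\le2$ has constant sign. Over an open cell of $\Omega$, the lowest such cell has the form $\{0<\mu<b(y)\}$, with $b$ positive and continuous.

On that cell, $\partial_y^\alpha H$ is monotone in $\mu$. It therefore has a definable limit $h_\alpha(y)\in[-\infty,\infty]$ as $\mu\downarrow0$. Almost every $y$ is the center of a closed cube $\mathcal Q$, contained in one open cell of $\Omega$, on which each $h_\alpha$ is either finite and continuous, identically $+\infty$, or identically $-\infty$. Fix $0<\mu_0<\min_{\mathcal Q}b$.

We show by induction on $|\alpha|$ that $\partial_y^\alpha H$ is bounded on $\mathcal Q\times(0,\mu_0]$. For $\alpha=0$ this is assumed. Let $\alpha=\alpha'+e_i$. The integral of $\partial_y^\alpha H$ along an edge of $\mathcal Q$ parallel to $e_i$ is a difference of two values of $\partial_y^{\alpha'}H$, so it is bounded in $\mu$. By monotone convergence, $h_\alpha$ cannot be identically infinite. It is thus finite and continuous, and $\partial_y^\alpha H(\cdot,\mu)$ lies between the bounded functions $h_\alpha$ and $\partial_y^\alpha H(\cdot,\mu_0)$. □
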